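# On the limits of partial homogeneity for nearest-neighbour random walks in the quarter plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary value approach to state-dependent nearest-neighbour random walks in the quarter plane assumes partial homogeneity: the transition probabilities stop depending on a coordinate once it passes a threshold. We study how far this assumption can be relaxed. Replacing monomials by products of Möbius functions, we deform a partially homogeneous walk into walks governed by four infinite sequences of parameters. If the original walk is ergodic and the deformation is an irreducible walk, the new stationary distribution is a contour integral of the old generating function. This holds under a sign condition on the parameters, or for small parameters when the original tails are exponential. Conversely, suppose that some meromorphic transforms reduce each row and each column of the balance equations to one unknown function. Then, far from the axes and up to a time change, the walk is separable or has the algebraic form of such a deformation. For the two-user adaptive ALOHA network with non-degenerate probabilities, such transforms exist only under partial homogeneity.

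**Keywords:** State-dependency, Nearest-neighbour random walk, Stationary distribution, Kernel method, Rational interpolation.

## 1 Introduction

We consider Markov chains on $S=\mathbb Z_+^2$ that move from $(n,m)$ to $(n+i,m+j)$, $i,j\in\{-1,0,1\}$, with probability $p_{i,j}(n,m)$. Such a chain is *partially homogeneous* (PH), with thresholds $N_1,N_2\ge1$, if
$$p_{i,j}(n,m)=p_{i,j}(n\wedge N_1,\,m\wedge N_2).\tag{1}$$
As in Dimitriou [7], we write $S_3=\{n\ge N_1,\ m\ge N_2\}$.

In [7], the stationary analysis of PH walks is reduced to a finite linear system and a scalar boundary value problem, and is applied to queue-aware ALOHA. General state-dependency is left open there. Condition (1) enters that analysis at its first step, where it allows each row and each column of the balance equations to be summed into one generating function.

It is therefore natural to ask whether (1) is needed by the method, or only by the choice of $x^ny^m$ as a basis. We show that for general walks another basis gives an infinite-dimensional family of solvable models violating (1), and we describe all that a change of basis can give. For ALOHA it gives nothing new.

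### 1.1 Related work

The boundary value method for walks that are homogeneous off the axes is developed in [5, 9], and the compensation approach in [1]. Fayolle, King and Mitrani [10] introduced thresholds for walks without diagonal steps, and Dimitriou [7, 8] added the diagonal steps. Recurrence of PH walks is studied in [6, 17].

Unlimited state-dependency has been treated when the stationary distribution has product form; see for instance [15]. Periodic inhomogeneity leads to systems of functional equations [4]. We know of no earlier solution of the walks constructed below, and of no classification of the walks to which a scalar transform applies.

Our change of basis has several precedents. Expansions in products of Möbius functions are classical in rational interpolation [16]. Assiotis [2] uses their polynomial case to build inhomogeneous versions of Toeplitz matrices, and the increasing chain $Z$ of Section 3.1 is of the Bernoulli–geometric type found in [2, 13]. Such products also occur as discrete exponentials on isoradial graphs [3]. They are the propagators of midpoint finite elements, which preserve the half-space impedance on any mesh [12]. What we add is their use for stationary distributions of reflected walks, and the converse theorems.

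### 1.2 Our contribution

**Fundamental contribution.**

- We attach to each PH walk a family of *deformations* depending on four sequences. Theorem 1 gives their stationary distribution in terms of the generating function of the PH walk, assumed ergodic, under a sign condition or a smallness condition. The sign condition yields an infinite-dimensional family whenever the West and South steps have positive probability wherever they are possible.
- We call a walk *transformable* if the summation step of [7] can be carried out with some linearly independent meromorphic functions in place of the monomials. Theorem 2 shows that, far from the axes, such a walk is separable or has the algebraic form of a time-changed deformation.
- The two results match near a PH walk with full support and invertible interior matrix. There, the walks with normalised transforms are exactly the time changes of small deformations (Corollary 1).
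- Without diagonal steps, and with all other unit steps allowed, only time changes of the known cases occur (Theorem 3).

**Applications.** Consider the ALOHA network of [7] with arbitrary state-dependent arrival and transmission probabilities in $(0,1)$. It is transformable if and only if it is PH (Theorem 4). We also solve explicitly a deformed fork-join queue whose stationary distribution is not a finite sum of product forms.

Section 2 defines the deformations, and Section 3 contains their solution and the converse. Section 4 treats walks without diagonal steps, Section 5 treats ALOHA, and Section 6 gives the example. Technical proofs are in the appendices.

## 2 Model description

A *walk* is an irreducible chain as above, in which steps leaving $S$ have probability zero. It is *ergodic* if it is positive recurrent. It has *full support* if every step that stays in $S$, including the zero step, has positive probability. Put
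$$q_{i,j}(n,m)=p_{i,j}(n,m)-\mathbf 1_{\{i=j=0\}},\qquad Lf(n,m)=\sum_{i,j}q_{i,j}(n,m)f(n+i,m+j).$$
Let $\mathbf Q(n,m)$ be the $3\times3$ matrix $(q_{i,j}(n,m))$, indexed by $-1,0,1$. A *time change* multiplies each $\mathbf Q(n,m)$ by a number $c(n,m)>0$; it divides invariant measures by $c$. We write $\bar a=1-a$ and $\mathbf e(x)=(1,x,x^2)^\top$. For a PH walk, $\mathbf e(x)^\top\mathbf Q(N_1,N_2)\mathbf e(y)$ is the kernel of [7], up to sign.

A *frame* with threshold $N\ge1$ is a pair of sequences $\alpha_n,\beta_n\in(-1,1)$, $n\ge-1$, that vanish for $n<N$. It defines
$$\ell_n(x)=\frac{x-\alpha_n}{1-\alpha_n},\qquad d_n(x)=\frac{1-\beta_nx}{1-\beta_n},\tag{2}$$
$$\mathbf u_n=(u_{n,-1},u_{n,0},u_{n,1})^\top=(d_{n-1}d_n,\ \ell_{n-1}d_n,\ \ell_{n-1}\ell_n)^\top.\tag{3}$$
The entries of $\mathbf u_n$ form a basis of the polynomials of degree at most two. To see this, evaluate a linear relation at $\alpha_{n-1}$, and then use the independence of $d_n$ and $\ell_n$. Define the matrix $\mathbf C_n$ by $\mathbf e=\mathbf C_n\mathbf u_n$. Its rows sum to one, and $\mathbf C_n=I$ for $n<N$.

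Let $p^0$ be a PH walk with thresholds $N_1,N_2$, and take two frames with these thresholds. Objects belonging to the second frame carry a tilde. The *deformation* of $p^0$ is
$$\mathbf Q(n,m)=\mathbf C_n^\top\,\mathbf Q^0(n,m)\,\tilde{\mathbf C}_m.\tag{4}$$
Equivalently,
$$\mathbf u_n(x)^\top\mathbf Q(n,m)\,\tilde{\mathbf u}_m(y)=\mathbf e(x)^\top\mathbf Q^0(n,m)\,\mathbf e(y).$$
Thus the kernel is kept, but each state reads its transition probabilities from it in a different basis. The entries of (4) sum to zero. No step leaves $S$, because $\mathbf C_0=\tilde{\mathbf C}_0=I$.

**Lemma 1.** *Formula (4) defines a walk in each of the following cases.*

1. *All $\beta_n,\tilde\beta_m$ vanish, and all $\alpha_n,\tilde\alpha_m$ lie in $[0,\delta]$, where $\delta$ is smaller than every $p^0_{-1,0}(n,m)$ with $n\ge1$ and every $p^0_{0,-1}(n,m)$ with $m\ge1$.*
2. *The walk $p^0$ has full support, and all parameters are smaller in modulus than a positive constant depending on $p^0$.*

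*Proof.* See Appendix A.1.

**Remark 1.** Suppose that $\mathbf Q^0(N_1,N_2)$ is invertible. If $\mathbf Q(n,m)$ and $\mathbf Q(n+1,m)$ are proportional at a state of $S_3$, then $\mathbf C_n=\mathbf C_{n+1}$, and so $\ell_n/d_n=\ell_{n+1}/d_{n+1}$. Hence the deformation is not a time change of any PH walk unless all four sequences are eventually constant.

## 3 Analysis

### 3.1 Generating functions and the change of basis

For a frame with threshold $N$, put
$$\phi_n=\prod_{j=0}^{n-1}\frac{\ell_j}{d_j},\qquad \theta_n=\frac{x\,\phi_n}{\ell_{n-1}d_n},\qquad \kappa_n=\frac{1-\alpha_{n-1}\beta_n}{(1-\alpha_{n-1})(1-\beta_n)},$$
and $\phi_{-1}=1/x$. Then $\theta_0=\phi_0=1$, and
$$\frac{\theta_{n+1}}{\theta_n}=\frac{\ell_{n-1}}{d_{n+1}},\qquad \phi_{n+i}=\frac{\theta_n}{x}\,u_{n,i}\quad(i=-1,0,1).\tag{5}$$

Let $\mathcal H$ be the ring of functions holomorphic near the closed unit disc. Each $d_n$ is a unit of $\mathcal H$, and each $\ell_n$ has one simple zero in the open disc. Repeated division therefore gives every $f\in\mathcal H$ unique coefficients $c_n$ such that
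$$f-\sum_{n<j}c_n\phi_n\in\phi_j\mathcal H\quad\text{for all }j.$$
The same holds with $\theta$ in place of $\phi$. Let $V(k,n)$ and $T(k,n)$ be the coefficients of $\phi_n$ and of $\theta_n$, respectively, in these expansions of $x^k$.

When $\beta_n\le0\le\alpha_n$ for all $n$, we also define a Markov chain $Z$ with $Z_0=0$. From $n$ it stays put with probability $\alpha_{n-1}$. Otherwise it runs through $n+1,n+2,\dots$ within a single step, stopping on reaching $j$ with probability $d_j(\alpha_{j-1})\in(\frac12,1]$.

**Lemma 2.**

1. *For fixed $n$, both $V(k,n)$ and $T(k,n)$ are bounded in $k$, and*
$$T(k,n)=\frac{\kappa_n}{2\pi\mathrm i}\oint_{|x|=1}\frac{x^k}{\phi_n(x)}\frac{dx}{x}.$$
2. *$T(k,n)=0$ unless $k\wedge N=n\wedge N$.*
3. *If $i\in\{-1,0,1\}$ and $k+i\ge0$, then*
$$V(k+i,n)=\sum_{a=-1}^1T(k,n-a)\,\mathbf C_{n-a}(i,a),$$
*where a term with $n-a<0$ is omitted.*
4. *If $\beta_n\le0\le\alpha_n$ for all $n$, then $T(k,n)=P(Z_k=n)$.*

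*Proof.* See Appendix A.2.

### 3.2 The stationary distribution

**Theorem 1.** *Let $p^0$ be an ergodic PH walk with stationary distribution $\pi^0$, and let $G(x,y)=\sum_{k,h}\pi^0(k,h)x^ky^h$. Suppose that (4) defines a walk, and that one of the following holds.*

*(a) $\beta_n\le0\le\alpha_n$ and $\tilde\beta_m\le0\le\tilde\alpha_m$ for all $n,m$.*

*(b) For some $r>1$ we have $G(r,r)<\infty$, and all parameters have modulus at most $\frac{r-1}{3(r+1)}$.*

*Then the deformation is ergodic, and its stationary distribution is*
$$\pi(n,m)=\frac{\kappa_n\tilde\kappa_m}{(2\pi\mathrm i)^2}\oint_{|x|=1}\oint_{|y|=1}\frac{G(x,y)}{\phi_n(x)\,\tilde\phi_m(y)}\,\frac{dy}{y}\,\frac{dx}{x}.\tag{6}$$
*In case (a), $\pi$ is the law of $(Z_{X},\tilde Z_{Y})$, where $(X,Y)$ has law $\pi^0$, and $(X,Y)$, $Z$, $\tilde Z$ are independent.*

*Proof.* Define $\pi$ by (6). By Lemma 2(1),
$$\pi(n,m)=\sum_{k,h}\pi^0(k,h)\,T(k,n)\,\tilde T(h,m).\tag{7}$$
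Fix $(n,m)$ and consider the bounded function $f(k,h)=V(k,n)\tilde V(h,m)$. By Lemma 2(3),
$$L^0f(k,h)=\sum_{a,b}T(k,n-a)\,\tilde T(h,m-b)\,\big[\mathbf C_{n-a}^\top\mathbf Q^0(k,h)\,\tilde{\mathbf C}_{m-b}\big]_{a,b}.$$
In every non-zero term, Lemma 2(2) and (1) give $\mathbf Q^0(k,h)=\mathbf Q^0(n-a,m-b)$. The bracket then equals $q_{a,b}(n-a,m-b)$. Since $\sum\pi^0L^0f=0$, summing against $\pi^0$ yields
$$\sum_{a,b}\pi(n-a,m-b)\,q_{a,b}(n-a,m-b)=0.$$
Thus $\pi$ satisfies all balance equations of the deformation.

In case (a), Lemma 2(4) and (7) identify $\pi$ with the stated law. It is therefore an invariant probability distribution, and the walk is ergodic.

In case (b), put $\delta=\frac{r-1}{3(r+1)}$. On $|x|=r$,
$$\left|\frac{d_n}{\ell_n}\right|\le\frac{(1+\delta)(1+\delta r)}{(r-\delta)(1-\delta)}=:\gamma.$$
Here $\gamma<1$, because $\frac{2\delta}{1-\delta^2}<\frac{r-1}{r+1}$. The numbers $\kappa_n,\tilde\kappa_m$ are bounded. Moving both contours to radius $r$ gives $\pi(n,m)=O(\gamma^{n+m})$.

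Next, $\ell_{n-1}-d_n=\kappa_n(x-1)$, and so
$$\frac{(x-1)\kappa_n}{x\phi_n}=\frac{\ell_{n-1}}{x\phi_n}-\frac{\ell_n}{x\phi_{n+1}}.$$
Hence $\sum_n\kappa_n/(x\phi_n)=1/(x-1)$, uniformly on $|x|=r$. Cauchy's formula gives $\sum\pi(n,m)=G(1,1)=1$.

Finally, let $P$ be the transition matrix of the deformation. We have $|\pi|\le|\pi|P$, and both sides have the same finite mass, so $|\pi|$ is invariant. The positive and negative parts of $\pi$ are then invariant and have disjoint supports. By irreducibility one of them vanishes. Since the total mass is one, $\pi\ge0$. ∎

**Remark 2.** Formula (6) is a finite sum of residues, and $G$ is the function studied in [7]. No further boundary value problem has to be solved. The value $\pi(n,m)$ does not depend on parameters of index above $n$ in the first frame, or above $m$ in the second.

### 3.3 Kernel analysis: the converse

A *transform* is a sequence $\psi_0,\psi_1,\dots$ of linearly independent meromorphic functions on a domain of $\mathbb C$. It is *normalised* if all $\psi_n$ equal $1$ at some common point. Put $\Psi_n=(\psi_{n-1},\psi_n,\psi_{n+1})^\top$.

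**Definition.** Row $m$ *closes from column $K\ge1$* under $\psi$ if the vectors
$$\Psi_n^\top\mathbf Q(n,m),\qquad n\ge K,\tag{8}$$
are proportional over the field of meromorphic functions. Closure of columns is defined symmetrically. A walk is *transformable from $(K_1,K_2)$* if all rows close from column $K_1$ under one transform, and all columns close from row $K_2$ under another. It is *transformable* if this holds for some $(K_1,K_2)$.

To see the meaning of (8), multiply the balance equation at $(n,m)$ by $\psi_n$ and sum over $n$. The three entries of (8) are the coefficients of $\pi(n,m)$ in the equations for rows $m-1$, $m$ and $m+1$. If (8) equals $w_{n,m}\mathbf f_m$, then the part $n\ge K$ of row $m$ enters only through the single function $\sum_nw_{n,m}\pi(n,m)$. One obtains a three-term recurrence in $m$, as in [7, Section 3.1], where $\psi_n=x^n$. Our definition imposes no convergence requirement.

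Time changes preserve transformability. Every deformation is transformable with the normalised transforms $\phi,\tilde\phi$. Indeed, by (4) and (5), for $n\ge N_1$ the vector (8) equals
$$\frac{\theta_n}{x}\,\mathbf e(x)^\top\mathbf Q^0(N_1,m)\,\tilde{\mathbf C}_m.$$

Call a vector $U$ of polynomials of degree at most two *primitive* if its entries have no common zero and one of them has degree two. A basis is primitive. We use two elementary facts.

**(P1)** If $U$ is primitive, $g$ is rational, and $gU$ is a vector of polynomials of degree at most two, then $g$ is constant.

**(P2)** If the steps $(\pm1,0)$, $(\pm1,1)$ and $(0,1)$ have positive probability at $(n,m)$, then $\mathbf e(x)^\top\mathbf Q(n,m)$ is primitive. Indeed, its middle entry is positive at $0$ and for large $x$, and negative at $1$, so it has two positive zeros. Its last entry has no positive zero.

**Lemma 3.** *Suppose that row $m_0$ closes from column $K$ under $\psi$, and that $\mathbf Q(K,m_0)$ is invertible. Put $s=\psi_{K+1}/\psi_K$. There are real polynomials $\ell_n,d_n$, $n\ge K$, of degree at most one, with $\ell_n/d_n$ non-constant, $\ell_K=x$ and $d_K=1$, such that the following hold.*

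1. *$\psi_{n+1}/\psi_n=\ell_n(s)/d_n(s)$. For $n>K$, the vector $\mathbf u_n$ given by (3) is a basis.*
2. *For each row $m$ that closes from column $K$ under $\psi$, the vectors $\mathbf u_n^\top\mathbf Q(n,m)$, $n>K$, are proportional over $\mathbb R(x)$. If they are primitive, they differ by constant factors.*

*If $\psi$ is normalised, one can take $\ell_n(1)=d_n(1)=1$.*

*Proof.* See Appendix B.1.

**Theorem 2.** *Let a walk be transformable from $(K_1,K_2)$, and put $N_i=K_i+1$. Then the rank of $\mathbf Q(n,m)$ is constant on $S_3$.*

1. *If the rank is at most two, the walk is separable on $S_3$. That is, for suitable real vectors and scalars,*
$$\mathbf Q(n,m)=c(n,m)\big(\mathbf a_n\mathbf b_m^\top+\hat{\mathbf a}_n\hat{\mathbf b}_m^\top\big).$$
2. *If the rank is three, there are bases $\mathbf u_n,\tilde{\mathbf u}_m$ of the form (3), built from real polynomials of degree at most one, and a single polynomial $R$, such that on $S_3$*
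$$\mathbf u_n(x)^\top\mathbf Q(n,m)\,\tilde{\mathbf u}_m(y)=c(n,m)\,R(x,y),\qquad c(n,m)\ne0.$$

*Proof.* See Appendix B.2.

Part 2 is the algebraic identity defining a deformation, up to the factor $c$. It does not assert that the polynomials have the form (2) with parameters in $(-1,1)$. Near a PH walk this gap closes, and the boundary layers are covered as well. Write $\|\cdot\|$ for the supremum over all states and steps.

**Corollary 1.** *Let $p^*$ be a PH walk with full support whose matrix $\mathbf Q^*$ is invertible in its region $S_3$. For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following are equivalent for a walk $p$ with $\|p-p^*\|<\varepsilon$.*

1. *$p$ is transformable with normalised transforms.*
2. *$p$ is a time change of a deformation, with all parameters in $(-\delta,\delta)$, of a PH walk $p^0$ satisfying $\|p^0-p^*\|<\delta$.*

*Proof.* See Appendix B.3.

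**Remark 3.** Suppose in addition that some function $f\ge c_0(n+m)$, with $c_0>0$ and bounded increments, satisfies $L^*f\le-\gamma<0$ off a finite set. There is then $t>0$ such that every $p^0$ close enough to $p^*$ satisfies $L^0e^{tf}\le-\frac{t\gamma}{4}e^{tf}$ off that set. By Foster's criterion and [14, Theorem 14.3.7], $p^0$ is ergodic and $\sum\pi^0e^{tf}<\infty$. So condition (b) holds with $r=e^{tc_0}$ once $\delta$ is small. Theorem 1 therefore solves *every* walk near $p^*$ that has normalised transforms.

## 4 The case without diagonal steps

For the walks of [10], the matrices $\mathbf Q(n,m)$ have rank at most two, and Theorem 2(1) says little. Using all the rows gives a sharper statement.

**Theorem 3.** *Suppose that a walk has no diagonal steps, and that all horizontal and vertical unit steps staying in $S$ have positive probability. If all rows close from column $K$ under some transform, then on $\{n>K\}$ one of the following holds, with $c(n,m)>0$:*

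1. *$\mathbf Q(n,m)=c(n,m)\,\mathbf Q(K+1,m)$;*
2. *$L=c(n,m)(L_1+L_2)$, where $L_1$ and $L_2$ are birth–death generators acting on $n$ and on $m$, respectively.*

*Proof.* Put $x_n=\psi_{n+1}/\psi_n$, and divide (8) by its last entry $p_{0,1}\psi_n$. Closure says that $p_{0,-1}/p_{0,1}$ and
$$f_m=\frac{p_{-1,0}}{p_{0,1}}\Big(\frac1{x_{n-1}}-1\Big)+\frac{p_{1,0}}{p_{0,1}}\,(x_n-1)$$
do not depend on $n\ge K$. The two functions in brackets are linearly independent. So the span $W$ of the $f_m$ has dimension one or two.

If it has dimension one, then $f_m=\gamma_mf_0$ with $\gamma_m>0$. After division by $\gamma_mp_{0,1}(n,m)$, the horizontal rates depend only on $n$ and the vertical rates only on $m$. This is case 2.

If it has dimension two, then $W$ contains $x_n-1$ and $1/x_n-1$ for every $n\ge K$. With $s=x_K$, it is spanned by $s-1$ and $1/s-1$. Thus $x_n$ and $1/x_n$ are Laurent polynomials in $s$, with exponents in $\{-1,0,1\}$ and value $1$ at $s=1$. Since $x_n$ is not constant, $x_n=s^{\pm1}$. The relation $x_n=1/x_{n-1}$ would give $\psi_{n+1}=\psi_{n-1}$, so $x_n=s$ for all $n\ge K$. Comparing coefficients in $f_m$ gives case 1. ∎

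## 5 Application: the adaptive ALOHA network

In the network of [7, Section 5], user $k$ receives a packet with probability $\lambda_k$ and transmits with probability $a_k$. We let both depend arbitrarily on the state. We assume that $0<\lambda_k<1$, that $a_k=0$ when queue $k$ is empty, and that $0<a_k<1$ otherwise. Put $\mu_1=a_1\bar a_2$, $\mu_2=a_2\bar a_1$ and $\sigma=1-\mu_1-\mu_2$. At each state,
$$\mathbf e(x)^\top\mathbf Q\,\mathbf e(y)=(\bar\lambda_1+\lambda_1x)(\bar\lambda_2+\lambda_2y)(\mu_1y+\mu_2x+\sigma xy)-xy.\tag{9}$$

**Theorem 4.** *Under these assumptions, the network is transformable if and only if it is partially homogeneous.*

*Proof.* A PH walk is transformable by monomials. Conversely, let all rows close from column $K$, and put $N=K+1$. We show that $\mathbf Q(n,m)=\mathbf Q(N+1,m)$ for $n>N$ and all $m$. The symmetric statement for columns then gives (1).

With $\xi=-\bar\lambda_1/\lambda_1$ and $\eta=-\bar\lambda_2/\lambda_2$, formula (9) gives
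$$\mathbf e(\xi)^\top\mathbf Q=(0,-\xi,0),\qquad \mathbf Q\,\mathbf e(\eta)=(0,-\eta,0)^\top.\tag{10}$$
For $n,m\ge1$, the matrix rows $i=\pm1$ are independent, because $p_{-1,-1}=0$ while $p_{-1,0},p_{1,-1}>0$. Both annihilate $\mathbf e(\eta)$, and the row $i=0$ does not. Hence $\mathbf Q(n,m)$ is invertible.

Write $\mathbf Q_n=\mathbf Q(n,1)$. By Lemma 3 there are a fixed vector $W$ and constants $c_n\ne0$ such that
$$\mathbf u_n^\top\mathbf Q_n=c_nW,\qquad n\ge N.\tag{11}$$

*Step 1.* The first entry of (11) reads
$$\ell_{n-1}\,(p_{0,-1}d_n+p_{1,-1}\ell_n)=c_nW_{-1}.$$
Regard the polynomials as binary forms, so that a zero may lie at infinity. The identity for $n+1$ shows that $W_{-1}$ vanishes at the zero of $\ell_n$. At that point $d_n\ne0$, and $p_{0,-1}>0$, so $\ell_{n-1}$ vanishes there too. Since $\ell_K=x$, we may rescale the pairs $(\ell_n,d_n)$ so that $\ell_n=x$ for all $n\ge K$.

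*Step 2.* Setting $x=0$ in (11) shows that the row $i=-1$ of $\mathbf Q_n$ is proportional to $W(0)$. Hence $\lambda_2/\bar\lambda_2=p_{-1,1}/p_{-1,0}$, and with it $\eta$, is independent of $n\ge N$. Multiply (11) by $\mathbf e(\eta)$. By (10), the polynomials $u_{n,0}=xd_n$ are all proportional, say $d_n=r_nd$ for $n\ge N$. Substituting in (11), we find a fixed invertible matrix $H$ such that
$$\mathbf Q_n\ \propto\ \operatorname{diag}(1/r_{n-1},\,1,\,r_n)\,H,\qquad n>N.\tag{12}$$

*Step 3.* By (10) and (12), the vector $(1/r_{n-1},\ \xi_n,\ r_n\xi_n^2)$ is proportional to $(0,1,0)H^{-1}$. Therefore $\tau=r_n/r_{n-1}$ does not depend on $n>N$. The positive ratio $p_{1,1}/p_{0,1}$ is a fixed multiple of $r_n$, so $\tau>0$.

Let $h_{-1},h_0,h_1$ be the row sums of $H$; note that $h_1\ne0$. The entries of $\mathbf Q_n$ sum to zero, so
$$h_1r_n^2+h_0r_n+\tau h_{-1}=0.$$
Thus $r_n$ takes at most two values, and $\tau=1$.

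*Step 4.* For $n>N$ we now have $\mathbf u_n=d_N^2\,\mathbf e(t)$, where $t=x/d_N$. By Lemma 3, in each row $m$ the vectors $\mathbf e(t)^\top\mathbf Q(n,m)$, $n>N$, are proportional over $\mathbb R(t)$. They are primitive, by invertibility if $m\ge1$ and by (P2) if $m=0$. By (P1), the matrices $\mathbf Q(n,m)$, $n>N$, are proportional.

*Step 5.* It remains to see that proportional matrices of the form (9) are equal. Off the axes, $p_{1,-1}/p_{0,-1}$ and $p_{-1,1}/p_{-1,0}$ determine $\lambda_1$ and $\lambda_2$. The ratios $p_{-1,0}:p_{0,-1}:p_{1,1}$ then determine $\mu_1,\mu_2,\sigma$, whose sum is one. For $m=0$, the horizontal and vertical increments are independent. Their laws are determined by $p_{-1,1}:p_{0,1}:p_{1,1}$ and by $p_{-1,1}/p_{-1,0}$. ∎

## 6 An explicit example

Let $0<\rho<1$. Let $p^0$ be the symmetric fork-join queue, whose North-East, West and South steps have probabilities $\rho/(2+\rho)$, $1/(2+\rho)$ and $1/(2+\rho)$. A step that would leave $S$ is replaced by the zero step. Here $N_1=N_2=1$, and the interior matrix is invertible. Flatto and Hahn [11] showed that
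$$G(x,y)=\frac{x(1-y)g(x)+y(1-x)g(y)}{\rho x^2y^2+x+y-(2+\rho)xy},\qquad g(x)=G(x,0)=\frac{(1-\rho)^{3/2}}{\sqrt{1-\rho x}}.\tag{13}$$

Take $\beta_n=\tilde\beta_m=0$, and take any $\alpha_n,\tilde\alpha_m\in[0,\delta]$, $n,m\ge1$, where $\delta<1/(2+\rho)$. Lemma 1(1) and Theorem 1(a) apply. If these parameters are positive, all eight non-zero steps occur at every state with $n,m\ge2$.

**Probabilities on the axis.** Let $U$ have the arcsine law on $(0,1)$, so that $(1-\rho x)^{-1/2}=\mathbb E(1-\rho Ux)^{-1}$. Evaluating (6) by the residue at $x=1/(\rho U)$ gives
$$\pi(n,0)=\frac{(1-\rho)^{3/2}}{1-\alpha_{n-1}}\ \mathbb E\prod_{j=0}^{n-1}\frac{(1-\alpha_j)\rho U}{1-\alpha_j\rho U}.$$
Since $\alpha_j\rho<\frac12$, each factor lies between $U^2$ and $U$ times its value at $U=1$. Also $\mathbb EU^n\asymp n^{-1/2}$. Hence, with constants independent of the sequences,
$$\pi(n,0)\asymp n^{-1/2}\prod_{j=0}^{n-1}\frac{(1-\alpha_j)\rho}{1-\alpha_j\rho}.$$
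For instance, if the $\alpha_j$, $j\ge1$, are independent and identically distributed with a non-degenerate law, then $\log\pi(n,0)$ has Gaussian fluctuations of order $\sqrt n$.

**Absence of product form.** The matrix $(\pi(n,m))$ has infinite rank, so $\pi$ is not a finite sum of products $f(n)h(m)$.

Indeed, if a summable sequence $\nu$ satisfies $\nu T=0$, its generating function vanishes at all the points $\alpha_j\in[0,\delta]$, counted with multiplicity. So $\nu=0$, and the same holds for $\tilde T$. By (7), finite rank of $\pi$ would therefore imply finite rank of $\pi^0$. The functions $G(\cdot,y)$ would then span a finite-dimensional space, and would have finitely many poles in total on the Riemann surface of $\sqrt{1-\rho x}$.

However, the values of the numerator of (13) on the two sheets differ by $2x(1-y)g(x)$. For generic $y$ there is thus a pole above each zero of the denominator, and these zeros move with $y$. This is a contradiction.

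## 7 Conclusion

Partial homogeneity is not necessary for a scalar kernel analysis. The generating function of one PH walk also solves an infinite-dimensional family of walks that need not be homogeneous anywhere. Near a PH walk satisfying the assumptions of Corollary 1, the deformations and their time changes exhaust what normalised transforms can reach. For adaptive ALOHA with probabilities in $(0,1)$, the threshold assumption of [7] cannot be weakened by any choice of transform.

The negative results concern reductions to one unknown function per row and per column. They do not exclude matrix or differential functional equations. We have not solved the general separable case, nor deformations outside conditions (a) and (b) of Theorem 1.

## Appendix A. Proofs for the deformations

### A.1 Proof of Lemma 1

In case 1,
$$\mathbf C_n=\begin{pmatrix}1&0&0\\ \alpha_{n-1}&\bar\alpha_{n-1}&0\\ \alpha_{n-1}^2&\bar\alpha_{n-1}(\alpha_{n-1}+\alpha_n)&\bar\alpha_{n-1}\bar\alpha_n\end{pmatrix}$$
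is non-negative and has a positive diagonal. Write $\alpha=\alpha_{n-1}$ and $\tilde\alpha=\tilde\alpha_{m-1}$. The only negative entry of $\mathbf Q^0$ is $q^0_{0,0}\ge-1$, and it affects only four entries of (4). These satisfy
$$q_{-1,0}\ge(1-\tilde\alpha)(p^0_{-1,0}-\alpha),\qquad q_{0,-1}\ge(1-\alpha)(p^0_{0,-1}-\tilde\alpha),$$
$$q_{-1,-1}\ge p^0_{-1,-1}+\tilde\alpha\,(p^0_{-1,0}-\alpha),\qquad q_{0,0}\ge-1.$$
Recall that $\alpha=0$ if $n=0$, and $\tilde\alpha=0$ if $m=0$. So all transition probabilities are non-negative. Every non-zero step that is possible for $p^0$ remains possible, which gives irreducibility.

In case 2, $\mathbf Q^0$ takes finitely many values, and $\mathbf C_n,\tilde{\mathbf C}_m$ tend to $I$ uniformly as the parameters tend to zero. Hence full support is preserved. ∎

### A.2 Proof of Lemma 2

1. The coefficient of $\phi_n$ is a linear functional on $\mathcal H$ that vanishes on $\phi_{n+1}\mathcal H$. It is therefore a finite combination of values and derivatives at points of the open disc, and is bounded on the monomials. The same applies to $\theta_n$.

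   For the formula, we integrate against $dx/(x\phi_n)$ over the unit circle. By (5), $\theta_{n+1}/(x\phi_n)=1/(d_nd_{n+1})\in\mathcal H$, so elements of $\theta_{n+1}\mathcal H$ contribute zero. For $j<n$,
   $$\frac{\theta_j}{x\phi_n}=\frac{d_{j+1}\cdots d_{n-1}}{\ell_{j-1}\cdots\ell_{n-1}}$$
   has no pole outside the disc and is $O(x^{-2})$ at infinity, so it also contributes zero. Finally, $\theta_n/(x\phi_n)=1/(\ell_{n-1}d_n)$ has residue $1/\kappa_n$ at $\alpha_{n-1}$.

2. We have $\theta_k=x^k$ for $k<N$, and $x^k\in\theta_N\mathcal H$ for $k\ge N$.

3. By (5) and the definition of $\mathbf C_j$,
   $$x^i\theta_j=\sum_a\mathbf C_j(i,a)\,\phi_{j+a}.$$
   Write $x^k=\sum_{j\le n+1}T(k,j)\theta_j+\theta_{n+2}f$ with $f\in\mathcal H$, and multiply by $x^i$. Since $\theta_{n+2}=x\phi_{n+1}/(d_{n+1}d_{n+2})$, the remainder lies in $\phi_{n+1}\mathcal H$. The function $\phi_{-1}$ could appear only for $j=0$ and $i=-1$. In that case $k\ge1$, so $T(k,0)=0$. Now read off the coefficient of $\phi_n$.

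4. Put $\sigma_j=d_j(\alpha_{j-1})$. Then $x=\alpha_{n-1}+\bar\alpha_{n-1}\ell_{n-1}$ and $d_j=\sigma_j+\bar\sigma_j\ell_{j-1}$. By (5),
   $$x\theta_n=\alpha_{n-1}\theta_n+\bar\alpha_{n-1}\,d_{n+1}\theta_{n+1},\qquad d_j\theta_j=\sigma_j\theta_j+\bar\sigma_j\,d_{j+1}\theta_{j+1}.$$
   Iterating the second identity shows that the coefficients of $x\theta_n$ are the transition probabilities of $Z$ from $n$. Multiplication by $x$ preserves each $\theta_j\mathcal H$, so the claim follows by induction on $k$. ∎

## Appendix B. Proofs for the converse

We use the following observation. The vectors (8) are non-zero. For a constant vector $v$, we have $\Psi_n^\top\mathbf Q(n,m)v=0$ if and only if $\mathbf Q(n,m)v=0$. Hence, along a row that closes from column $K$, the right null space of $\mathbf Q(n,m)$ does not depend on $n\ge K$.

### B.1 Proof of Lemma 3

By the observation, all $\mathbf Q(n,m_0)$, $n\ge K$, are invertible. Closure gives non-zero meromorphic functions $w_n$ such that
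$$\Psi_n=w_nE_n\Psi_K,\qquad E_n=\mathbf Q(n,m_0)^{-\top}\,\mathbf Q(K,m_0)^\top.$$
Let $E_{n,i}$ denote row $i$ of $E_n$; note that $E_K=I$. We claim that
$$(E_{n+1,-1},\,E_{n+1,0})\ne c\,(E_{n,0},\,E_{n,1})\quad\text{for all }n\ge K\text{ and all constants }c.\tag{14}$$
Otherwise, the two expressions for $\psi_n$ would give $w_n=cw_{n+1}$. The four functions $\psi_{n-1},\dots,\psi_{n+2}$ would then lie in the span of the three entries of $w_n\Psi_K$, contradicting their independence.

The ratio $s=\psi_{K+1}/\psi_K$ can be read from $\Psi_K$ and from $\Psi_{K+1}$. This gives
$$(E_{K,1}-sE_{K,0})\Psi_K=0,\qquad (E_{K+1,0}-sE_{K+1,-1})\Psi_K=0.$$
Consider the cross product
$$F(x)=(E_{K+1,0}-xE_{K+1,-1})\times(E_{K,1}-xE_{K,0}),\tag{15}$$
a real vector of polynomials of degree at most two. Its second factor is $(0,-x,1)$. If $F$ vanished identically, the first factor would equal $g(x)(0,-x,1)$, with both $g$ and $xg$ polynomials of degree at most one. Then $g$ would be constant, contradicting (14).

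Since $s$ is non-constant, $F(s)\ne0$. So $\Psi_K$ is a meromorphic multiple of $F(s)$. The entries of $\Psi_K$ are independent, so those of $F$ form a basis of the polynomials of degree at most two. The same is then true of $U_n=E_nF$, and $\Psi_n$ is a meromorphic multiple of $U_n(s)$.

It follows that $\psi_{n+1}/\psi_n=M_n(s)$, where
$$M_n=\frac{U_{n,1}}{U_{n,0}}=\frac{U_{n+1,0}}{U_{n+1,-1}}.$$
This rational function is non-constant and has degree at most two. If it had degree two, both fractions would be in lowest terms. Their numerators and denominators would then agree up to one constant, contradicting (14). Thus $M_n=\ell_n/d_n$ has degree one, and $M_K=x$.

For $n>K$, both $U_n$ and $\mathbf u_n$ are rational multiples of $(1/M_{n-1},1,M_n)^\top$. By (P1),
$$\mathbf u_n\ \text{is a non-zero constant multiple of}\ E_nF.\tag{16}$$
This proves part 1.

For part 2, closure says that the $2\times2$ minors of the vectors $\mathbf u_n(x)^\top\mathbf Q(n,m)$ vanish at $x=s$. Since $s$ is non-constant, they vanish identically. The last assertion of part 2 is (P1).

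If $\psi$ is normalised, evaluation at the common point gives $M_n(1)=1$, so we may scale to $\ell_n(1)=d_n(1)=1$. ∎

### B.2 Proof of Theorem 2

Work in the region $n\ge K_1$, $m\ge K_2$. By the observation and its analogue for columns, the right null space of $\mathbf Q(n,m)$ depends only on $m$, and the left null space only on $n$. So the rank is constant. If it is one, the claim follows at once.

Suppose that the rank is two. Write $\mathbf Q(n,m)=A_nH_{n,m}B_m^\top$, where $A_n,B_m$ are $3\times2$ matrices of rank two and $H_{n,m}$ is invertible. Put
$$J_{n,m}=H_{n,K_2}^{-1}H_{n,m},\qquad \mathbf g=\Psi_{K_1}^\top A_{K_1}H_{K_1,K_2}.$$
Closure of rows $K_2$ and $m$ shows that $\mathbf gJ_{n,m}$ and $\mathbf gJ_{K_1,m}$ are proportional. So $\mathbf g$ is a left eigenvector of the constant matrix $J_{n,m}J_{K_1,m}^{-1}$. The eigenvalue is a meromorphic root of a polynomial with constant coefficients, hence is constant. The two entries of $\mathbf g$ are linearly independent, so the matrix is a scalar $c(n,m)$. Therefore
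$$\mathbf Q(n,m)=c(n,m)\,\big(A_nH_{n,K_2}\big)\big(J_{K_1,m}B_m^\top\big),$$
which is the separable form.

Suppose that the rank is three. Apply Lemma 3 to row $K_2$ and, symmetrically, to column $K_1$. On $S_3$, the vectors $\mathbf u_n^\top\mathbf Q(n,m)$ and $\mathbf Q(n,m)\tilde{\mathbf u}_m$ are bases, hence primitive. By Lemma 3(2), the polynomial $\mathbf u_n(x)^\top\mathbf Q(n,m)\tilde{\mathbf u}_m(y)$ changes only by a non-zero constant factor when $n$ changes, and likewise when $m$ changes. ∎

### B.3 Proof of Corollary 1

The implication from 2 to 1 was shown in Section 3.3. Assume 1. We may increase $K_1,K_2$ so that they are at least the thresholds of $p^*$. Put $N_i=K_i+1$. All limits below are taken as $\varepsilon\to0$, and are uniform in the state, in $p$, and in $K_1,K_2$.

Apply Lemma 3 to row $K_2$. The matrices $E_n$ tend to $I$, so $F\to\mathbf e$ by (15). By (16) and $\mathbf u_n(1)=(1,1,1)^\top$, we get $\mathbf u_n\to\mathbf e$.

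Now $\ell_{n-1}\ell_n\to x^2$, so $\ell_n$ has degree one and its zero tends to $0$. Also $d_{n-1}d_n\to1$, so $d_n$ is constant or its zero tends to infinity. Hence $\ell_n,d_n$ have the form (2), with parameters tending to zero. Since $\ell_{K_1}=x$ and $d_{K_1}=1$, they extend to a frame with threshold $N_1$. The columns give a second frame in the same way.

Define
$$\mathbf Q^1(n,m)=\mathbf C_n^{-\top}\,\mathbf Q(n,m)\,\tilde{\mathbf C}_m^{-1}.$$
These matrices have entries summing to zero, allow no step out of $S$, and tend to $\mathbf Q^*(n,m)$. For small $\varepsilon$ they therefore define a walk with full support. By (P2), the vector
$$\mathbf u_n^\top\mathbf Q(n,m)=\mathbf e^\top\mathbf Q^1(n,m)\,\tilde{\mathbf C}_m$$
is primitive for $n\ge N_1$ and every $m\ge0$. Lemma 3(2) shows that $\mathbf Q^1(n,m)$ is proportional to $\mathbf Q^1(N_1,m)$. With the symmetric statement for columns,
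$$\mathbf Q^1(n,m)=c(n,m)\,\mathbf Q^1(n\wedge N_1,\,m\wedge N_2),$$
where $c(n,m)>0$ by the signs of the entries. Taking $\mathbf Q^0(n,m)=\mathbf Q^1(n\wedge N_1,m\wedge N_2)$ proves 2. ∎
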